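\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}

\begin{document}

\title{A Short Proof of the Efficient Training Theorem for Low Tensor-Rank Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low tensor-rank adaptation (LoTRA) fine-tunes a Kolmogorov--Arnold network through a core tensor and three factor matrices. The main theorem of Gao, Ng, and Tan states that a common learning rate for these four components is inefficient, whereas rates of orders $1$, $n^{-1}$, $1$, and $n_d^{-1}$ are efficient. Here $n$ is the input dimension and $n_d$ is the number of basis functions. In this paper, we give a short, self-contained proof. A change of variables removes the model size from gradient descent, after which all upper bounds are immediate. All lower bounds come from one recursion of two nonnegative numbers, together with the fact that a polynomial in a few Gaussian variables is rarely much smaller than its coefficients. The argument rules out cancellations that the original proof leaves untreated. It also shows that the four orders are the only efficient ones.
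\end{abstract}

\section{Introduction}
Kolmogorov--Arnold networks (KANs), introduced by Liu et al.~\cite{kan}, build multivariate functions from sums of trainable univariate ones. After expansion in basis functions $b_1,\ldots,b_{n_d}$, a layer with $n$ inputs and $m$ outputs computes
\begin{equation}
\label{eq_kan}
\Psi(\bm{x};\mathcal{A})_j=\sum_{i=1}^{n}\sum_{k=1}^{n_d}a_{i,j,k}\,b_k(x_i),\quad j=1,\ldots,m,
\end{equation}
so its parameters form a third-order tensor $\mathcal{A}$. Gao, Ng, and Tan~\cite{lotra} proposed low tensor-rank adaptation (LoTRA), which fine-tunes $\mathcal{A}$ by adding a tensor in Tucker form. Their main result~\cite[Theorem~2]{lotra} prescribes learning rates under which every component of this tensor moves the output by an amount of order one, and shows that a common rate cannot do so. It extends the analysis of matrix low-rank adaptation (LoRA) by Hayou et al.~\cite{loraplus}.

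The only earlier proof that we know is the one in~\cite{lotra}. It carries five two-sided estimates, at the scales $1$, $n$, and $n_d$, through an induction in which each increment is bounded separately. However, bounds on increments yield only the upper estimates, since two terms of order one may cancel. Liao and Yu~\cite{liao} point out the same obstacle for LoRA with normalized optimizers, where their lower bound for the standard initialization requires a non-cancellation assumption.

Our proof combines several known ideas. Trading a rescaling of parameters for a rescaling of learning rates is a standard symmetry, used by Yang and Hu~\cite{yang} and stated for LoRA by Zhang et al.~\cite{zhang}. Chizat and Netrapalli~\cite{chizat} measure a feature update through its inner product with the backward signal. Hayou~\cite{hayou} studies linear networks by treating the trained output as a polynomial in the learning rate; we treat it as a polynomial in the initialization. Anti-concentration of polynomials is classical~\cite{cw}, and it appears in analyses of training such as~\cite{arora,abbe}. We need only a qualitative version, which we prove. Our contributions are the following.

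\noindent (i) We replace the estimates of~\cite{lotra} with one change of variables, which puts every relevant quantity on the same scale.

\noindent (ii) We obtain all lower bounds from one scalar recursion. They hold for all fixed ranks, at every step $t\ge2$, and for arbitrary constants in the learning rates.

\noindent (iii) We deduce that the prescribed orders are necessary, which includes the inefficiency of a common learning rate.

\section{Background and Preliminaries}
This section fixes the notation and recalls the training problem of~\cite{lotra}.

\subsection{Notation}
We write $[r]=\{1,\ldots,r\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product. Orders refer to a sequence of problems with model sizes $(n,m,n_d)$, with the ranks and the step number fixed. For random quantities they are understood in probability. Thus $\xi=O(1)$ means that for each $\varepsilon>0$ there is $K$ such that $\mathbb{P}(\|\xi\|>K)\le\varepsilon$ for all but finitely many problems. We write $\xi=\Omega(1)$ if $1/\|\xi\|=O(1)$, and $\xi=\Theta(1)$ if both hold. Finite sums and products of $O(1)$ quantities are $O(1)$.

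\subsection{Low Tensor-Rank Adaptation}
LoTRA replaces the pre-trained tensor $\mathcal{A}_{\text{pt}}$ in \eqref{eq_kan} by
\begin{equation*}
\mathcal{A}_{\text{ft}}=\mathcal{A}_{\text{pt}}+\sum_{p,q,k}g^{p,q,k}\,\bu^{(1),p}\otimes\bu^{(2),q}\otimes\bu^{(3),k},
\end{equation*}
where $(p,q,k)\in[r_1]\times[r_2]\times[r_3]$. The numbers $g^{p,q,k}$ form the core, and the vectors are the columns of $\bU^{(1)}\in\mathbb{R}^{n\times r_1}$, $\bU^{(2)}\in\mathbb{R}^{m\times r_2}$, and $\bU^{(3)}\in\mathbb{R}^{n_d\times r_3}$. Given a training pair $(\bm{x},\bm{y})$, let
\begin{equation*}
\bX=(b_k(x_i))_{i,k}\in\mathbb{R}^{n\times n_d},\qquad \bv=\Psi(\bm{x};\mathcal{A}_{\text{ft}})-\bm{y}.
\end{equation*}
We run gradient descent on $\frac12\|\bv\|^2$, with deterministic rates $\eta_0>0$ for the core and $\eta_i>0$ for $\bU^{(i)}$. A subscript $t$ marks the value after $t$ steps. The initialization is
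\begin{equation}
\label{eq_init}
\begin{gathered}
\bu_0^{(1),p}\sim\mathcal{N}(\bm{0},n^{-1}\bm{I}),\quad \bu_0^{(3),k}\sim\mathcal{N}(\bm{0},n_d^{-1}\bm{I}),\\
g_0^{p,q,k}=0,\quad \|\bu_0^{(2),q}\|=\Theta(1),\quad \bv_0^\top\bu_0^{(2),q}=\Theta(1).
\end{gathered}
\end{equation}
The Gaussian columns are independent of each other and of $\bU^{(2)}_0$. One admissible choice is $\bu_0^{(2),q}=\bv_0/\|\bv_0\|$.

Let $\theta$ be one core entry or one column, with rate $\eta$ and Jacobian $\bm{J}=\partial\bv/\partial\theta$. Its update at step $t$ changes the output, to first order, by $-\eta\bm{J}_{t-1}\bm{J}_{t-1}^\top\bv_{t-1}$. For $\theta=g^{p,q,k}$, $\bu^{(1),p}$, $\bu^{(2),q}$, and $\bu^{(3),k}$, this vector is denoted by $\delta_{t,0}^{p,q,k}$, $\delta_{t,1}^{p}$, $\delta_{t,2}^{q}$, and $\delta_{t,3}^{k}$, respectively.

\begin{definition}[{\cite[Definition~1]{lotra}}]
Training is efficient if each of these vectors has norm $\Theta(1)$, for all $p,q,k$ and every $t\ge2$.
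\end{definition}

\section{Methods}
We first explain what a proof of efficiency has to exclude. We then rewrite gradient descent so that the model size disappears.

\subsection{Motivation}
Take $r_1=r_2=r_3=1$, $\|\bv_0\|=1$, and $\bu_0^{(2),1}=\bv_0$. With $z=\bu_0^{(1),1\top}\bX\bu_0^{(3),1}$, the first step gives
\begin{equation*}
\bv_1=(1-\eta_0z^2)\bv_0.
\end{equation*}
If $\eta_0=z=1$, then every later update is zero, although the initial values have the expected orders. Hence the lower bounds cannot follow from these orders alone. They must use the randomness of the initialization. The example also suggests how: the factor $1-\eta_0z^2$ is a polynomial in a random variable, and its behavior at $z=0$ shows that its coefficients are not all small.

\subsection{Rescaled Gradient Descent}
Multiplying a parameter by $\rho$ and its learning rate by $\rho^2$ describes the same training process, with the same vectors $\delta$. We therefore set
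\begin{gather*}
\bA=\sqrt{n}\,\bU^{(1)},\quad \bC=\sqrt{n_d}\,\bU^{(3)},\quad \bY=\bX/\sqrt{nn_d},\\
(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(\eta_0,\,n\eta_1,\,\eta_2,\,n_d\eta_3).
\end{gather*}
The entries of $\bA_0$ and $\bC_0$ are independent standard Gaussians. Write $\bu^q=\bu^{(2),q}$ and $\bG^q=(g^{p,q,k})_{p,k}$. Then
\begin{equation*}
\bv=\bv_0+\sum_q\langle\bG^q,\bM\rangle\bu^q,\qquad \bM=\bA^\top\bY\bC.
\end{equation*}
With $w^q=\bv^\top\bu^q$ and $\bH=\sum_q w^q\bG^q$, a gradient step is the simultaneous update
\begin{equation}
\label{eq_gd}
\begin{aligned}
\bG^q&\gets\bG^q-\lambda_0w^q\bM, & \bA&\gets\bA-\lambda_1\bY\bC\bH^\top,\\
\bu^q&\gets\bu^q-\lambda_2\langle\bG^q,\bM\rangle\bv, & \bC&\gets\bC-\lambda_3\bY^\top\bA\bH.
\end{aligned}
\end{equation}
Put $\bP=\bA^\top\bY\bY^\top\bA$ and $\bQ=\bC^\top\bY^\top\bY\bC$. Multiplying out gives
\begin{equation}
\label{eq_M}
\begin{split}
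\bM\gets{}&\bM-\lambda_1\bH\bQ-\lambda_3\bP\bH\\
&+\lambda_1\lambda_3\bH(\bY\bC)^\top\bY(\bY^\top\bA)\bH.
\end{split}
\end{equation}
Updating one entry or column at a time gives
\begin{equation}
\label{eq_delta}
\begin{aligned}
\delta_{t+1,0}^{p,q,k}&=-\lambda_0w^qM_{pk}^2\,\bu^q,\\
\delta_{t+1,1}^{p}&=-\lambda_1\textstyle\sum_q(\bG^q\bQ\bH^\top)_{pp}\,\bu^q,\\
\delta_{t+1,2}^{q}&=-\lambda_2\langle\bG^q,\bM\rangle^2\,\bv,\\
\delta_{t+1,3}^{k}&=-\lambda_3\textstyle\sum_q(\bG^{q\top}\bP\bH)_{kk}\,\bu^q,
\end{aligned}
\end{equation}
with the right-hand sides evaluated after $t$ steps. None of these formulas contains $n$, $m$, or $n_d$.

\section{Theoretical Analysis}
In this section, we state the one probabilistic lemma that we use, followed by the theorem.

\subsection{Polynomials of Gaussian Variables}
For a polynomial $F$ on $\mathbb{R}^N$, let $\|F\|_*$ be the largest absolute value of a coefficient of $s\mapsto F(s\bm{e})$, over all unit vectors $\bm{e}$. This is a norm. The next lemma is a qualitative form of the Carbery--Wright inequality~\cite{cw}, and Appendix~\ref{app_lemma} proves it by compactness.

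\begin{lemma}
\label{lemma_poly}
Let $\bm{z}$ be standard Gaussian in $\mathbb{R}^N$. For every $d$ and $\varepsilon>0$, there is $c=c(N,d,\varepsilon)>0$ such that all polynomials $F$ of degree at most $d$ satisfy
\begin{equation*}
\mathbb{P}\big(|F(\bm{z})|<c\|F\|_*\big)\le\varepsilon.
\end{equation*}
\end{lemma}

\subsection{Efficient Training of LoTRA}
\begin{assumption}
\label{assump}
$\|\bX\|^2=\Theta(nn_d)$ and $\|\bv_0\|=\Theta(1)$.
\end{assumption}

Both normalizations are implicit in~\cite{lotra}. The first is used in the estimates at initialization, and the second in the bound on the update of $\bU^{(2)}$. Proposition~\ref{prop_assump} below confirms that stating them loses no generality.

\begin{theorem}
\label{theorem_main}
Under the initialization \eqref{eq_init} and Assumption~\ref{assump}, training a one-layer KAN with LoTRA is efficient if and only if
\begin{equation}
\label{eq_rates}
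\eta_0,\eta_2=\Theta(1),\quad \eta_1=\Theta(n^{-1}),\quad \eta_3=\Theta(n_d^{-1}).
\end{equation}
In particular, when $n$ or $n_d$ tends to infinity, four learning rates of the same order are never efficient.
\end{theorem}

Appendix~\ref{app_main} contains the proof. The sufficiency of \eqref{eq_rates} and the last sentence together are \cite[Theorem~2]{lotra}. In the rescaled variables, \eqref{eq_rates} simply says that every $\lambda_i$ is $\Theta(1)$. The factors $n^{-1}$ and $n_d^{-1}$ are thus the variances in \eqref{eq_init}. No small learning rate and no condition on the singular values of $\bX$, beyond the size of $\|\bX\|$, is required.

\begin{proposition}
\label{prop_assump}
If training under \eqref{eq_init} and \eqref{eq_rates} is efficient, then Assumption~\ref{assump} holds.
\end{proposition}

This is verified in Appendix~\ref{app_assump}. It is not used in the proof of Theorem~\ref{theorem_main}.

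\section{Conclusion}
We have proved the efficient training theorem for LoTRA, together with its converse, from a rescaling and a scalar recursion. The rescaling explains the prescribed learning rates. The recursion identifies one coefficient of each update that cannot cancel, and this is enough at a random initialization. Like the original theorem, the result concerns one layer and one training pair, and its constants may depend on the step number. We have not treated the multi-layer extension outlined in~\cite{lotra}, where the later layers need not act polynomially.

\appendices
\section{Technical Proofs}

\subsection{Proof for Lemma~\ref{lemma_poly}}
\label{app_lemma}
If the claim fails, there are polynomials $F_j$ of degree at most $d$ with $\|F_j\|_*=1$ and $\mathbb{P}(|F_j(\bm{z})|<1/j)>\varepsilon$. They lie in a finite-dimensional space, so a subsequence converges to some $F\ne0$. Along it, $F_j(\bm{z})\to F(\bm{z})\ne0$ almost surely. By dominated convergence the probabilities tend to zero, a contradiction. \hfill$\square$

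\subsection{Proof for Theorem~\ref{theorem_main}}
\label{app_main}
We have $\|\bY\|=\Theta(1)$. Suppose first that every $\lambda_i$ is $\Theta(1)$.

\emph{Upper bounds.} Consider the quantities
\begin{equation*}
\bG^q,\quad \bu^q,\quad \bM,\quad \bY\bC,\quad \bY^\top\bA.
\end{equation*}
They are $O(1)$ at initialization, since the last three have mean squared norm at most $r_1r_3\|\bY\|^2$. By \eqref{eq_gd} and \eqref{eq_M}, their next values are sums of products of their current values, $\bY$, $\bv_0$, and the $\lambda_i$. Hence they are $O(1)$ at every step, and so are $\bv$ and the vectors \eqref{eq_delta}.

\emph{Lower bounds.} Fix $p,q,k$ and $t\ge1$. Exchanging $(\bA,\bY,\bG^q,\lambda_1)$ with $(\bC,\bY^\top,\bG^{q\top},\lambda_3)$ exchanges the second and fourth lines of \eqref{eq_delta}. It therefore suffices to treat a vector $\delta$ from the first three lines. Since $\bv_t=O(1)$, it is enough to show that $F=-\bv_t^\top\delta$ is $\Omega(1)$.

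Write $\bA_0=\bA_*+\bZ$, where $\bZ$ is obtained by projecting each column orthogonally onto the range of $\bY\bC_0$. Given $(\bA_*,\bC_0,\bU_0^{(2)})$, the matrix $\bZ$ is standard Gaussian in a space of dimension at most $r_1r_3$. Since \eqref{eq_gd} is a polynomial map, $F$ is a polynomial in $\bZ$ whose degree is bounded in terms of $t$. By Lemma~\ref{lemma_poly}, applied conditionally, we only need one unit direction along which $F$ has a coefficient that is $\Omega(1)$.

To find it, note that $(\bQ_0)_{kk}/\|\bY\|^2$ is a convex combination of squares of standard Gaussians $z_j$, as one sees by diagonalizing $\bY^\top\bY$. By Jensen's inequality, its moment of order $-1/4$ is at most $\mathbb{E}|z_1|^{-1/2}<\infty$. Hence
\begin{equation}
\label{eq_Q}
(\bQ_0)_{kk}=\Omega(\|\bY\|^2).
\end{equation}
Let $\bP_*=\bA_*^\top\bY\bY^\top\bA_*$. Averaging over orthonormal eigenbases gives unit vectors with $\bP_*\bm{a}=\nu\bm{a}$ and $\bQ_0\bm{c}=\mu\bm{c}$ such that $a_p^2\ge1/r_1$ and $\mu c_k^2\ge(\bQ_0)_{kk}/r_3$. Here $\nu\ge0$, and $\mu>0$ almost surely. Consider the line
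\begin{equation}
\label{eq_line}
\bZ=s\,\mu^{-1/2}\bY\bC_0\bm{c}\bm{a}^\top,\qquad s\in\mathbb{R},
\end{equation}
whose direction has norm one. Since $\bA_*^\top\bY\bC_0=\bm{0}$, on this line we have $\bM_0=s\bD$, where $\bD=\sqrt{\mu}\,\bm{a}\bm{c}^\top$. Moreover,
\begin{equation}
\label{eq_D}
\mu\ge\mu a_p^2\ge D_{pk}^2\ge\frac{(\bQ_0)_{kk}}{r_1r_3}=\Omega(1).
\end{equation}

At $s=0$, the matrices $\bG^q$, $\bM$, and $\bH$ vanish, and \eqref{eq_gd} is at a fixed point. These matrices are therefore divisible by $s$ at every step. To compute them modulo $s^2$, we may replace $w^q,\bP,\bQ$ by $w_0^q,\bP_*,\bQ_0$ and drop the last term of \eqref{eq_M}. Put $\gamma=\lambda_0\sum_q(w_0^q)^2$. Since $\bP_*\bD=\nu\bD$ and $\bD\bQ_0=\mu\bD$, induction gives, modulo $s^2$,
\begin{gather*}
\bM_j\equiv s\alpha_j\bD,\qquad \bG_j^q\equiv-s\lambda_0w_0^q\beta_j\bD,\\
\bH_j\equiv-s\gamma\beta_j\bD,
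\end{gather*}
where $\alpha_0=1$, $\beta_0=0$, and
\begin{equation*}
\alpha_{j+1}=\alpha_j+\gamma(\lambda_1\mu+\lambda_3\nu)\beta_j,\qquad \beta_{j+1}=\beta_j+\alpha_j.
\end{equation*}
Every term in this recursion is nonnegative, so $\alpha_t,\beta_t\ge1$. By \eqref{eq_delta}, the three polynomials $F$ begin as follows:
\begin{align*}
\lambda_0(w^qM_{pk})^2&=\lambda_0(w_0^q\alpha_tD_{pk})^2s^2+\cdots,\\
\lambda_1(\bH\bQ\bH^\top)_{pp}&=\lambda_1(\gamma\beta_t\mu a_p)^2s^2+\cdots,\\
\lambda_2\langle\bG^q,\bM\rangle^2\|\bv\|^2&=\lambda_2(\lambda_0w_0^q\alpha_t\beta_t\mu)^2\|\bv_0\|^2s^4+\cdots.
\end{align*}
Each displayed coefficient is $\Omega(1)$ by \eqref{eq_init} and \eqref{eq_D}. Thus training is efficient.

\emph{Necessity.} Now let the rates be arbitrary, and suppose that training is efficient. The first step changes only the core, so the state after it does not depend on $\lambda_1,\lambda_2,\lambda_3$. We have
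\begin{equation*}
\delta_{2,0}^{p,q,k}=-\lambda_0\,w_1^q(\bM_0)_{pk}^2\,\bu_0^q.
\end{equation*}
On the line \eqref{eq_line}, the polynomial $w_1^q(\bM_0)_{pk}^2$ begins with $w_0^qD_{pk}^2s^2$, whatever $\lambda_0$ is. Lemma~\ref{lemma_poly} gives $\delta_{2,0}^{p,q,k}=\Omega(\lambda_0)$, so $\lambda_0=O(1)$. The upper bound argument then gives $\delta_{2,0}^{p,q,k}=O(\lambda_0)$, so $\lambda_0=\Theta(1)$.

Finally, for $i=1,2,3$, each $\delta_{2,i}$ equals $\lambda_i$ times its value for $\lambda_1=\lambda_2=\lambda_3=1$. That value is $\Theta(1)$ by the part already proved. Hence $\lambda_i=\Theta(1)$, which is \eqref{eq_rates}. \hfill$\square$

\subsection{Proof for Proposition~\ref{prop_assump}}
\label{app_assump}
Let $\sigma=\|\bY\|$, which efficiency forces to be nonzero. The entry $(\bM_0)_{pk}$ is $\sqrt{(\bQ_0)_{kk}}$ times a standard Gaussian. The bound \eqref{eq_Q} holds for any $\sigma>0$, and $\mathbb{E}(\bQ_0)_{kk}=\sigma^2$, so this entry is $\Theta(\sigma)$. As $\bG_1^q=-\lambda_0w_0^q\bM_0$, efficiency and the first and third lines of \eqref{eq_delta} give
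\begin{equation*}
\sigma^2|w_1^q|=\Theta(1),\qquad \sigma^4\|\bv_1\|=\Theta(1).
\end{equation*}
Since $|w_1^q|=O(\|\bv_1\|)$, we get $\sigma=O(1)$. Then $\bv_1-\bv_0=O(1)$, so $w_1^q=w_0^q+O(1)=O(1)$, and the first relation yields $\sigma=\Theta(1)$. The second now gives $\bv_1=O(1)$, and hence $\bv_0=O(1)$. The bound $\bv_0=\Omega(1)$ follows from \eqref{eq_init}. \hfill$\square$

\end{document}
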